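# The Price of a Small Slater Margin in Learning the Risk-constrained Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods for the risk-constrained linear quadratic regulator (LQR) rest on Slater's condition. We ask how the difficulty of learning depends on the margin $\delta$ by which this condition holds. We answer this for every left-invertible plant with nondegenerate noise that has a zero on the unit circle. Let $k$ be the largest order of such a zero. As $\delta\to0$, the optimal cost is $\Theta(\delta^{1-2k})$ and the optimal multiplier is $\Theta(\delta^{-2k})$. We charge each sampled transition one unit of effort plus its energy. Under Gaussian or similarly smooth noise, every learner then needs effort $\Omega(\delta^{-2k})$ to find a feasible policy. If the cost must also be within a constant factor of optimal, the exponent rises to $2k+1$ exactly when $z=1$ is a zero and the mean or skewness of the noise leaves a bias that no offset removes. A single simulator-based learner, which is not claimed to be computationally efficient, matches both bounds. Finally, we construct a well-scaled stable plant of dimension $n$ and margin $1/(n-1)$ on which feasibility alone takes effort $\Omega(4^n)$.

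## 1. Introduction

The risk-constrained LQR of Tsiamis et al. (2020) minimizes a quadratic cost while bounding the predictive variance of the state penalty. The tolerance in this bound is the designer's choice, and a cautious designer will move it towards the smallest value that the plant allows. The distance $\delta$ between the two is the margin in Slater's condition.

Zhao and You (2021) proved strong duality for this problem over affine policies and proposed a model-free primal-dual algorithm. Their dual error is $O(1/\sqrt j)$ after $j$ iterations, with a constant that contains an assumed bound on the multipliers. Later work covers policy gradient methods (Zhao et al., 2023), several constraints (Zhao and You, 2024) and actor-critic learning (Li and Malikopoulos, 2025). These results concern a fixed problem satisfying Slater's condition. For finite constrained Markov decision processes, the role of the margin is understood: the minimax sample size for a feasible, near-optimal policy is proportional to $\delta^{-2}$, up to logarithms (Vaswani et al., 2022).

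Lower bounds for linear systems have mostly addressed the unconstrained LQR (Lee et al., 2023; He et al., 2026). Learning can be exponentially hard when the plant is hard to control or to stabilize robustly (Tsiamis et al., 2022; Zeng et al., 2023). Separately, it is classical that zeros limit minimum-variance and cheap control (Åström, 1970; Kwakernaak and Sivan, 1972; Francis, 1979). The $2k$-th roots that appear below are familiar from the symmetric root locus near a zero of order $k$ on the stability boundary. To our knowledge, the consequences of such zeros for constrained learning have not been determined.

In this paper, we show that they set the exact dependence on $\delta$. Two difficulties arise. A lower bound must control every feasible policy, and not only the solutions of a Riccati equation. An upper bound must handle policies whose cost diverges, so perturbation estimates on a fixed sublevel set do not apply.

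We make three contributions, all for left-invertible plants with nondegenerate noise. Firstly, if the largest order of a unit-circle zero is $k\ge1$, we find the orders of the optimal cost and multiplier. Secondly, under a smoothness condition on the noise, we show that the least learning effort, counted as samples plus their energy, is $\Theta(\delta^{-\alpha}\log(1/\beta))$ at failure probability $\beta$. The exponent $\alpha$ is $2k$ or $2k+1$, and we identify which. The odd exponent comes from the offset of the affine policy. Thirdly, we give an exponential lower bound for an open-loop stable plant, where stabilization is not the obstacle.

## 2. Problem Formulation

Consider the fully observed system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$
and call $\theta=[A~B]$ the plant. The noise is i.i.d. with a finite fourth moment, mean $\bar w$ and covariance $W\succ0$. Let $M_3=\mathbb E[(w-\bar w)(w-\bar w)^\top Q(w-\bar w)]$.

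**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is observable.

A policy $X=[K~l]$ applies $u_t=-Kx_t+l$. Let $\mathcal S$ be the set of policies for which $A-BK$ is Schur stable. Following Zhao and You (2021), the problem is
$$
\begin{aligned}
\min_{X\in\mathcal S}\quad &J(X)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)\\
\text{subject to}\quad &J_c(X)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}(4x_t^\top QWQx_t+4x_t^\top QM_3)\le\bar\rho .
\end{aligned}\tag{2}
$$
The risk $J_c$ differs from the average predictive variance by a constant that depends only on $Q$ and the noise law. With
$$C=2W^{1/2}Q,\qquad h=W^{-1/2}M_3,$$
it is the long-run average of $\|Cx_t+h\|^2-\|h\|^2$.

Define the least risk $\rho_*=\inf_{\mathcal S}J_c$ and the **margin** $\delta=\bar\rho-\rho_*$. Slater's condition says that $\delta>0$. We write $p(\delta)$ for the optimal value of (2).

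For $1<\gamma<\infty$, a **$\gamma$-solution** is a feasible policy whose cost is at most $\gamma$ times the optimal value. An $\infty$-solution is any feasible policy.

Except in Section 5, we fix the plant, the weights, the noise law and $\gamma$, and let $\bar\rho=\rho_*+\delta$ decrease to $\rho_*$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of "small $\delta$", may depend on these fixed data. Unmarked matrix norms are spectral norms.

## 3. Unit-circle Zeros and the Primal-dual Solution

In this section, we describe the feasible policies at a small margin. We then determine how accurately the plant must be known to choose one.

### 3.1 Zeros and Bias

Consider the system pencil
$$\Pi(z)=\begin{bmatrix}zI-A&-B\\ C&0\end{bmatrix}.$$
Replacing $C$ by $Q$ changes none of the following definitions.

**Assumption 2** (Left invertibility). $\Pi(z)$ has full column rank for some $z\in\mathbb C$.

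This excludes redundant actuators. Under Assumption 1, it holds for every single-input plant with $B\ne0$.

The finitely many points where $\Pi$ loses column rank are the **zeros**. The **order** of a zero $z_0$ is its largest partial multiplicity, that is, the integer $j$ with $\sigma_{\min}(\Pi(z))\asymp|z-z_0|^j$ as $z\to z_0$. Let $k$ be the largest order of a zero on the unit circle, with $k=0$ if there is none. Every maximal minor of $\Pi$ has degree at most $n-m$, so $k\le n-m$.

Zeros require a singular $Q$. Those on the unit circle are not generic, but they arise from structure such as high-pass actuators and sampling. For example, each axis of the vehicle in Zhao and You (2021) has the transfer function $(z+1)/(8(z-1)^2)$ from input to position. Their positive definite $Q$ gives $k=0$, while penalizing only the positions gives $k=1$.

We call the problem **biased** if no equilibrium $\bar x=A\bar x+B\bar u+\bar w$ satisfies
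$$2QWQ\bar x+QM_3=0.$$
In other words, no offset brings the mean state to a minimizer of $\|Cx+h\|$. This requires $\bar w\neq0$ or $QM_3\ne0$. For $k\ge1$, define
$$\alpha=\begin{cases}2k+1,&\text{if }\gamma<\infty,\ z=1\text{ is a zero, and the problem is biased},\\ 2k,&\text{otherwise.}\end{cases}\tag{3}$$
The zero at $1$ need not be the one of order $k$.

### 3.2 Growth of the Cost and the Multiplier

The key fact is that a margin $\delta$ fixes the gain along one direction to accuracy $\delta^k$.

**Lemma 1** (Feasible gains are pinned). Let Assumptions 1 and 2 hold, and let $z_0$ be a unit-circle zero of order $k\ge1$. There is $L>0$ with the following property. For small $\delta$, put $z_\delta=(1+L\delta)z_0$. Then there are a unit vector $x_\delta\in\mathbb C^n$ and a vector $u_\delta\in\mathbb C^m$ such that every feasible policy satisfies
$$\|Kx_\delta+u_\delta\|\lesssim\delta^k\qquad\text{and}\qquad\|(z_\delta I-A+BK)^{-1}\|\gtrsim\delta^{-k}.$$

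Let $X^*(\mu)$ minimize the Lagrangian $J+\mu(J_c-\bar\rho)$ over $\mathcal S$, and let $D(\mu)$ be the minimum value. An optimal multiplier is a maximizer of $D$ over $\mu\ge0$.

**Theorem 1.** Let Assumptions 1 and 2 hold. If $k=0$, then $p(\delta)$ is bounded. If $k\ge1$, then for small $\delta$ and every optimal multiplier $\mu^*$,
$$p(\delta)\asymp\delta^{1-2k},\qquad \mu^*\asymp\delta^{-2k}.$$

This limits the primal-dual iteration even when all its steps are exact:
$$\mu_1=0,\qquad \mu_{j+1}=\big[\mu_j+\xi_j\big(J_c(X^*(\mu_j))-\bar\rho\big)\big]_+ . \tag{4}$$

**Corollary 1.** In the setting of Theorem 1, let $k\ge1$, let $\delta$ be small, and let $0<\xi_j\lesssim1$. If $D(\mu)\ge p(\delta)/2$ for some $\mu$ in the convex hull of $\mu_1,\dots,\mu_j$, then $\sum_{i<j}\xi_i\gtrsim\delta^{-(2k+1)}$. In particular, stepsizes $\xi_j\lesssim1/\sqrt j$ need $j\gtrsim\delta^{-(4k+2)}$ iterations.

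The corollary does not cover stepsizes that grow as $\delta$ shrinks. The obstruction that follows applies to every algorithm.

### 3.3 Sensitivity to the Plant

When comparing plants, we keep $Q$, $R$, the noise law and $\bar\rho$ the same.

**Theorem 2.** Let Assumptions 1 and 2 hold and fix $\gamma\in(1,\infty]$. There are $a_1,a_2>0$ such that the following hold for small $\delta$.

(a) If $k\ge1$, there is a plant $\theta'$ with $\|\theta'-\theta\|\le a_1\delta^{\alpha/2}$ that has no $\gamma$-solution in common with $\theta$. It satisfies Assumption 1 and has margin at least $\delta$.

(b) If $k\ge1$, one policy is a $\gamma$-solution of every plant $\theta'$ with $\|\theta'-\theta\|\le a_2\delta^{\alpha/2}$.

(c) If $k=0$, one policy is a $\gamma$-solution of every plant $\theta'$ with $\|\theta'-\theta\|\le a_2\delta$.

When $\alpha=2k$, the plant in (a) differs from $\theta$ by a state feedback. It therefore has exactly the same zeros and margin.

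The odd exponent has a different cause. A zero at $1$ hides one steady-state direction from the risk, and an offset of size $\delta^{1/2-k}$ in that direction costs about $p(\delta)$. A model error of size $\delta^{k+1/2}$ converts this offset into an output shift of size $\delta$. In a biased problem, the shift changes the risk to first order, and so by as much as the whole margin.

## 4. Learning Effort for the Risk-constrained LQR

### 4.1 Lower Bound

A learner knows $Q$, $R$, the noise law, $\bar\rho$ and a lower bound $\delta$ on the margin, but not $\theta$. At each step it chooses any pair $(x_t,u_t)$, using the past and private randomness, and observes $Ax_t+Bu_t+w_t$. At a stopping time $N$ it returns a policy. Its **effort** is
$$\mathcal E=\mathbb E\sum_{t=0}^{N-1}\big(1+\|x_t\|^2+\|u_t\|^2\big). \tag{5}$$
Energy must be charged, since arbitrarily large signals make the noise negligible. For signals of bounded power, $\mathcal E$ has the order of the number of samples. The model includes single trajectories, repeated rollouts, and cost oracles implemented by finite simulations.

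A learner is **$(\gamma,\beta)$-correct** if it returns a $\gamma$-solution with probability at least $1-\beta$ on every plant that satisfies Assumption 1 and has margin at least $\delta$. We take $0<\beta\le1/4$. No implied constant depends on $\beta$.

**Assumption 3.** There is $\kappa>0$ such that $\mathrm{KL}(\mathrm{law}(w)\,\|\,\mathrm{law}(w+v))\le\kappa\|v\|^2$ for all $v\in\mathbb R^n$.

Gaussian noise satisfies this with $\kappa=\|W^{-1}\|/2$. By data processing, so does the sum of a nondegenerate Gaussian and any independent vector, with a suitable $\kappa$. Skewed Gaussian mixtures with finitely many nondegenerate components are thus included. Bounded noise is not.

**Theorem 3.** Let Assumptions 1–3 hold and let $k\ge1$. For small $\delta$, every $(\gamma,\beta)$-correct learner has, on the plant $\theta$,
$$\mathcal E\gtrsim\delta^{-\alpha}\log(1/\beta).$$

### 4.2 A Matching Algorithm

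The following learner refines a confidence ball until one policy serves the whole ball. It does not know $k$, the zeros or the bias.

> **Algorithm 1.** For $j=1,2,\dots$:
>
> 1. Set $d_j=\min_{1\le i\le2n}|j-\frac i2\log_2(1/\delta)|$ and $\beta_j=\beta/(8n(1+d_j)^2)$.
> 2. Query each coordinate vector of $\mathbb R^{n+m}$ afresh $O(4^j\log(1/\beta_j))$ times and subtract $\bar w$. Use entrywise medians of means to obtain $\hat\theta_j$ with $\mathbb P(\|\hat\theta_j-\theta\|>2^{-j})\le\beta_j$.
> 3. If some policy is a $\gamma$-solution of every plant within distance $2^{-j}$ of $\hat\theta_j$, return it.

The constant in Step 2 depends only on $n$, $m$ and $W$. Step 3 is a semialgebraic condition and can be carried out by quantifier elimination. We make no claim about its running time.

**Theorem 4.** Algorithm 1 is $(\gamma,\beta)$-correct. Under Assumptions 1 and 2 and for small $\delta$, its effort on $\theta$ satisfies
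$$\mathcal E\lesssim\delta^{-\alpha}\log(1/\beta)\quad\text{if }k\ge1,\qquad\quad \mathcal E\lesssim\delta^{-2}\log(1/\beta)\quad\text{if }k=0.$$

Thus, under the assumptions of Theorem 3 and at fixed confidence, the least effort for feasibility has exactly the order of the optimal multiplier. Equivalently, it is comparable to the cost of running the optimal policy for $1/\delta$ steps. When $\alpha=2k+1$, a $\gamma$-solution takes the equivalent of $1/\delta^2$ steps.

## 5. An Exponentially Hard Example

We now let the dimension grow and track all constants. Let $k\ge2$, $n=k+1$ and $s=1/k$. A scalar input $v^{(0)}_t=u_t$ passes through $k$ high-pass filters:
$$
\begin{aligned}
v_t^{(j)}&=v_t^{(j-1)}-\sqrt s\,x_t^{(j)},\qquad x_{t+1}^{(j)}=x_t^{(j)}+\sqrt s\,v_t^{(j)}+w_t^{(j)},\qquad j=1,\dots,k,\\
x_{t+1}^{(n)}&=v_t^{(k)}+w_t^{(n)}.
\end{aligned}\tag{6}
$$
Take $Q=e_ne_n^\top$, $R=1$ and $w_t\sim\mathcal N(0,I)$, where $e_i$ is the $i$-th coordinate vector.

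**Theorem 5.** The plant (6) satisfies Assumptions 1–3, and its only zero is $z=1$, of order $n-1$. The matrix $A$ is Schur stable, and
$$\|A\|\le3,\qquad\|B\|=\sqrt2,\qquad e_n^\top B=1,\qquad\max_{|z|=1}\|(zI-A)^{-1}\|\le2n^2,\qquad\rho_*=4.$$
At margin $\delta=1/(n-1)$, every $(\infty,\beta)$-correct learner has, on this plant,
$$\mathcal E\ge\tfrac13\,4^{\,n-4}\log(1/\beta).$$

Hence no guarantee can be polynomial in the dimension, the inverse margin and the norms displayed above. This holds even if the learner is told that the zero gain is stabilizing.

If the noise mean is changed to $e_n$, every equilibrium has $\bar x^{(n)}=1$, so the problem is biased. For fixed $n$ and $\gamma<\infty$, it then attains the largest possible exponent, $\alpha=2n-1$.

## 6. Conclusion

For left-invertible plants with a unit-circle zero and smooth nondegenerate noise, we have determined how the learning effort grows as the Slater margin vanishes. The exponent is set by the order of the zeros and, for near-optimal policies, by a steady-state bias. Unlike the exponent for finite Markov decision processes, it can be arbitrarily large.

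We have not treated redundant actuators, and for $k=0$ we give only an upper bound. It also remains open whether an efficient policy gradient method can attain the rates of Theorem 4.

## Appendix A. Closed-loop Responses

We work with closed-loop responses, as in the system-level analysis of Dean et al. (2020), and add a component for the stationary mean. A rational matrix is called *stable* if it is proper and all its poles lie in $|z|<1$. We write $\|\cdot\|_\infty$ for its maximum norm on the unit circle.

### A.1 A Convex Description

This subsection uses only Assumption 1. Let $\mathcal H_2$ be the space of series $f(z)=\sum_{t\ge1}f_tz^{-t}$ with real matrix coefficients and $\|f\|_2^2=\sum_t\|f_t\|_F^2<\infty$. By Cauchy–Schwarz,
$$\|f(z)\|_F\le\|f\|_2/\sqrt{|z|^2-1},\qquad|z|>1. \tag{7}$$
Put
$$M(z)=[zI-A~~{-B}],\qquad E=[C~~0],\qquad\Gamma=\operatorname{diag}(Q^{1/2},R^{1/2}),$$
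$$\Phi_K(z)=(zI-A+BK)^{-1},\qquad T_K=\begin{bmatrix}I\\-K\end{bmatrix}\Phi_K.$$
Then $MT_K=I$. Fix a stabilizing gain $K_0$, and write $\Phi_0$ and $T_0$ for its transfer matrices.

A **response** of $\theta$ is a pair $\zeta=(Z,\bar\zeta)\in\mathcal H_2\times\mathbb R^{n+m}$ with
$$M(z)Z(z)=W^{1/2},\qquad M(1)\bar\zeta=\bar w.$$
The columns of $Z$ are square-summable state-input trajectories that start at the columns of $W^{1/2}$, and $\bar\zeta$ is an equilibrium. Pairs have the Hilbert norm $\|\zeta\|^2=\|Z\|_2^2+\|\bar\zeta\|^2$. A stable matrix $H$ acts by $H\zeta=(HZ,H(1)\bar\zeta)$, with operator norm at most $\|H\|_\infty$.

The **output** of $\zeta$ is $y=E\zeta+(0,h)$. Its **cost** is $\|\Gamma\zeta\|^2$ and its **risk** is $\|y\|^2-\|h\|^2$. A policy $X\in\mathcal S$ has the response with $Z=T_KW^{1/2}$ and with $\bar\zeta$ the stationary mean of $(x,u)$. The cost and risk of this response are $J(X)$ and $J_c(X)$.

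By observability and $R\succ0$, the kernels of $M(z)$ and $\Gamma$ intersect trivially. Compactness of the circle and Parseval's identity give
$$\|v\|\lesssim\|M(z)v\|+\|\Gamma v\|\quad(|z|=1),\qquad\qquad\|\zeta\|\lesssim1+\|\Gamma\zeta\|. \tag{8}$$
Both bounds hold uniformly over the plants near $\theta$. These plants also satisfy Assumption 1.

**Lemma 2** (Affine policies suffice). For every $\mu\ge0$, the response of $X^*(\mu)$ is the unique minimizer of the Lagrangian over all responses. If some response has risk below $\bar\rho$, then (2) has the same value over responses as over $\mathcal S$, and it is solved by $X^*(\mu^*)$.

*Proof.* By (8), the cost is strongly convex on the closed affine space of responses. The Lagrangian separates in $Z$ and $\bar\zeta$. For each column of $Z$ it is a deterministic LQR with weights $Q+\mu C^\top C$ and $R$, so one stabilizing Riccati gain $K$ is optimal for all columns. The minimizing equilibrium $(\bar x,\bar u)$ is realized by $l=\bar u+K\bar x$. This proves the first claim.

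Over responses, (2) is a strongly convex program satisfying Slater's condition. Its solution therefore minimizes the Lagrangian at an optimal multiplier, and the first claim applies. ∎

Consequently, $\rho_*$ is also the infimal risk over responses. Moreover, $p$ is convex and nonincreasing, $p\ge\operatorname{tr}(QW)>0$, and $-\mu^*$ is a subgradient of $p$ at $\delta$.

### A.2 The Output of Least Risk

We now add Assumption 2. Let $G=C\Phi_0B$. Block elimination takes $\Pi$ to $\operatorname{diag}(I,G)$ through factors that are analytic and invertible near the circle. Thus $G$ has full column normal rank, and $\sigma_{\min}(G)\asymp\sigma_{\min}(\Pi)$ near the circle.

We use the inner–outer factorization in the form that allows zeros on the circle (see Oară, 2005). It states that a real stable $G$ of full column normal rank factors as $G=UV$, where $U$ and $V$ are real and stable, $U^*U=I$ on the circle, and $V$ is square and invertible on $\{|z|>1\}\cup\{\infty\}$. On the circle, $\sigma_{\min}(V)=\sigma_{\min}(G)$.

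The solutions of $MZ=W^{1/2}$ are exactly
$$Z=T_0W^{1/2}+N_0Y,\qquad N_0=T_0B+\begin{bmatrix}0\\I\end{bmatrix},\qquad Y=[K_0~~I]Z\in\mathcal H_2.$$
Let $F$ be the orthogonal projection of $U^*C\Phi_0$ onto $\mathcal H_2$, and put $\Xi=(C\Phi_0-UF)W^{1/2}$. By partial fractions, $F$ and $\Xi$ are rational and stable. By construction, $\Xi\perp U\mathcal H_2$ and
$$EZ-\Xi=U\big(FW^{1/2}+VY\big). \tag{9}$$

Let $\bar\zeta_*$ minimize $\|E\bar\zeta+h\|$ over the equilibria. Set
$$\bar y_*=E\bar\zeta_*+h,\qquad y_*=(\Xi,\bar y_*),\qquad\lambda=\Phi_0(1)^\top C^\top\bar y_*.$$
By (9) and least squares, $y-y_*\perp y_*$ for every response. Since $C^\top(C\bar x+h)=4QWQ\bar x+2QM_3$, the problem is biased exactly when $\lambda\ne0$.

**Lemma 3.** If $k\ge1$, then for each $s\in(0,1]$ there is a response with $\bar\zeta=\bar\zeta_*$, $\|y-y_*\|^2\le s$ and $\|\zeta\|^2\lesssim s^{1-2k}$. If $k=0$, there is a response with $y=y_*$.

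*Proof.* For $k=0$, take $Y=-V^{-1}FW^{1/2}$. Otherwise, let $z_i$ range over the distinct unit-circle zeros, and for $s\le1/2$ define
$$\varphi(z)=\prod_i\Big(\frac{z-z_i}{z-(1-s)z_i}\Big)^k,\qquad Y=-\varphi V^{-1}FW^{1/2}.$$
The zeros are closed under conjugation, and $\varphi$ cancels the poles of $V^{-1}$ on the circle. Hence $Y\in\mathcal H_2$.

For $|z|=1$ we have $|z-(1-s)z_i|^2=s^2+(1-s)|z-z_i|^2$. With $d=\min_i|z-z_i|$, it follows that
$$|1-\varphi|\lesssim\frac{s}{s+d},\qquad\|\varphi V^{-1}\|\lesssim(s+d)^{-k}.$$
Integrating the squares and using (9) gives $\|y-y_*\|^2\lesssim s$ and $\|Y\|_2^2\lesssim s^{1-2k}$. Rescaling $s$ by a constant finishes the proof. ∎

It follows that $\rho_*=\|y_*\|^2-\|h\|^2$, and every response of $\theta$ has
$$\text{risk}=\rho_*+\|y-y_*\|^2. \tag{10}$$

## Appendix B. Proofs in Section 3.2

### B.1 Proof of Lemma 1

By (9) and (10), a feasible policy satisfies $C\Phi_KW^{1/2}=\Xi+Uf$ for some $f\in\mathcal H_2$ with $\|f\|_2^2\le\delta$. The matrix $FB$ is the projection of $U^*G=V$ onto $\mathcal H_2$, so $FB=V-V(\infty)$. Hence $\Xi W^{-1/2}B=UV(\infty)$, and
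$$C\Phi_KB=U\big(V(\infty)+fW^{-1/2}B\big).$$

By (7), $\|f(z_\delta)\|\le(2L)^{-1/2}$. Choose $L$ so that $(2L)^{-1/2}\|W^{-1/2}B\|\le\sigma_{\min}(V(\infty))/2$. For small $\delta$, continuity gives $\sigma_{\min}(U(z_\delta))\ge1/2$. Therefore
$$\sigma_{\min}\big(C\Phi_K(z_\delta)B\big)\ge\sigma_{\min}(V(\infty))/4>0. \tag{11}$$

Choose a unit vector $v$ with $\|G(z_\delta)v\|\lesssim\delta^k$. Assumption 2 makes $B$ injective, so $\|\Phi_0(z_\delta)Bv\|\asymp1$. Let $(x_\delta,u_\delta)$ be $N_0(z_\delta)v$, scaled so that $\|x_\delta\|=1$. Then $(z_\delta I-A)x_\delta=Bu_\delta$ and $\|Cx_\delta\|\lesssim\delta^k$. The first relation can be written as
$$x_\delta=\Phi_K(z_\delta)B\,(Kx_\delta+u_\delta). \tag{12}$$
Multiplying (12) by $C$ and using (11) gives the first claim. Taking norms in (12) then gives the second. ∎

### B.2 Proof of Theorem 1

Lemmas 2 and 3 give the upper bounds on $p$. For $k\ge1$, Lemma 1 and (7) show that every feasible policy has $\|T_K\|_2^2\gtrsim\delta^{1-2k}$. By (8), $p(\delta)\gtrsim\delta^{1-2k}$.

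Choose a constant $b>1$ so large that $p(b\delta)\le p(\delta)/2$ for small $\delta$. The subgradient inequality gives
$$\frac{p(\delta)-p(b\delta)}{(b-1)\delta}\le\mu^*\le\frac{2p(\delta/2)}{\delta},$$
so $\mu^*\asymp\delta^{-2k}$. ∎

The same bound on the subgradients shows that, for $k\ge1$,
$$p((1+t)\delta)=(1+O(|t|))\,p(\delta),\qquad|t|\le1/2. \tag{13}$$

### B.3 Proof of Corollary 1

Let $g(\mu)=J_c(X^*(\mu))-\rho_*\ge0$. Compare $X^*(\mu)$ with the response of Lemma 3 at $s=(1+\mu)^{-1/(2k)}$. This gives
$$D(\mu)\le J(X^*(\mu))+\mu g(\mu)\lesssim(1+\mu)^{1-1/(2k)}.$$
Thus $D(\mu)\ge p(\delta)/2$ requires $\mu\gtrsim\delta^{-2k}$.

The same inequality gives $g(\mu)\lesssim(1+\mu)^{-1/(2k)}$ for $\mu\ge1$. For $\mu\le1$ the cost is bounded, so (8) gives this bound too. By (4), $\mu_{j+1}\le\mu_j+\xi_jg(\mu_j)$. Since the stepsizes are bounded, $(1+\mu_j)^{1+1/(2k)}$ increases by at most $O(\xi_j)$ in step $j$. Summing over the steps proves the claim. ∎

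## Appendix C. Proof of Theorem 2

### C.1 Two Perturbation Lemmas

Let $\theta'=\theta+\Delta$ with $\|\Delta\|$ small. Primes denote quantities for $\theta'$. Since $M(I-T_0\Delta)=M-\Delta=M'$, the map
$$\zeta'\mapsto\zeta'-T_0\Delta\zeta' \tag{14}$$
is a bijection from the responses of $\theta'$ to those of $\theta$. For any gain $K$, we also have
$$zI-A'+B'K=(I-\Delta T_K)(zI-A+BK). \tag{15}$$

**Lemma 4** (Risk of a nearby plant). Every response $\zeta'$ of $\theta'$ with $\|y'\|\le\|y_*\|+1$ has
$$\text{risk}=\rho_*+\|y'-y_*\|^2+2\lambda^\top\Delta\bar\zeta'+O(\|\Delta\|).$$
The remainder is uniform, however large $\|\zeta'\|$ is.

*Proof.* Let $y''$ be the output of the image of $\zeta'$ under (14). Then $y'=y''+C\Phi_0\Delta\zeta'$ and $y''-y_*\perp y_*$. Expanding $\|y'\|^2$ around $y_*$ gives the formula, with remainder $2\langle\Xi,C\Phi_0\Delta Z'\rangle$.

Choose $r>1$ such that $\sum_t\|\Xi_t\|_Fr^t<\infty$ and no zero lies on $|z|=r$. On that circle,
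$$\Pi(z)Z'(z)=\begin{bmatrix}W^{1/2}+\Delta Z'(z)\\ EZ'(z)\end{bmatrix},$$
and $EZ'(z)$ is bounded by (7). Thus $\|Z'(z)\|\lesssim1+\|\Delta\|\,\|Z'(z)\|$, which gives $\|Z'(z)\|\lesssim1$. By Cauchy's estimate, the $t$-th coefficient of $C\Phi_0\Delta Z'$ is $O(\|\Delta\|r^t)$. Summing against $\Xi_t$ bounds the remainder. ∎

The next lemma is a form of the return-difference argument of Kalman (1964).

**Lemma 5** (Peak gain of the optimal policy). For $\mu\ge1$, the policy $X^*(\mu)$ satisfies
$$\|T_K\|_\infty\lesssim\sqrt\mu,\qquad\|ET_K\|_\infty\lesssim1,\qquad\|\bar\zeta\|\lesssim1.$$

*Proof.* Let $P\succeq0$ be the stabilizing Riccati solution for the weights $Q+\mu C^\top C$ and $R$, and let $H=R+B^\top PB$. Comparison with $K_0$ gives $\|P\|\lesssim\mu$. For all complex $x$ and $u$, completing the square gives
$$\|\Gamma(x,u)\|^2+\mu\|Cx\|^2+\|P^{1/2}(Ax+Bu)\|^2-\|P^{1/2}x\|^2=\|H^{1/2}(u+Kx)\|^2.$$
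Taking $u=-K_0x$ shows that $\|H^{1/2}(K-K_0)\|^2\lesssim\mu$.

Next take $(x,u)=(T_K(z)-T_0(z))v$ with $|z|=1$. Then $Ax+Bu=zx$, so the two terms in $P$ cancel. Also $u+Kx=-(K-K_0)\Phi_0(z)v$. Hence
$$\|\Gamma(x,u)\|^2+\mu\|Cx\|^2\lesssim\mu\|v\|^2.$$
Together with (8) and $\|T_0\|_\infty\lesssim1$, this proves the first two bounds.

Finally, $\bar\zeta$ minimizes $\|\Gamma\bar\zeta\|^2+\mu\|E\bar\zeta+h\|^2$ over the equilibria, while $\bar\zeta_*$ minimizes the second term. Thus $\|\Gamma\bar\zeta\|\le\|\Gamma\bar\zeta_*\|$, and (8) applies. ∎

### C.2 Proof of Part (a)

**The case $\alpha=2k$.** By Lemma 1, there is $c_0$ such that $\|Kx_\delta+u_\delta\|\le c_0\delta^k$ for all feasible policies. Choose $i$ with $|e_i^\top x_\delta|\ge n^{-1/2}$, and set
$$\tilde K=3c_0\sqrt n\,\delta^k\,e_1e_i^\top\in\mathbb R^{m\times n},\qquad\theta'=[A+B\tilde K~~B].$$
The policy $[K~l]$ produces the same state process on $\theta'$ as $[K-\tilde K~~l]$ does on $\theta$. Since the risk depends only on the state, the two plants have the same margin.

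A policy feasible for both would give $\|\tilde Kx_\delta\|\le2c_0\delta^k$. But $\|\tilde Kx_\delta\|\ge3c_0\delta^k$, so there is none.

**The case $\alpha=2k+1$.** Here $\lambda\ne0$, and there is a real unit vector $\nu$ with $\Pi(1)\nu=0$. Put $s=b\delta$, where the constant $b\ge1$ is chosen below. The implied constants do not depend on $b$, provided that $s$ is small. Define
$$\Delta=-s^{k+1/2}\,\lambda\nu^\top/\|\lambda\|^2.$$

Take the response of Lemma 3 and add $s^{1/2-k}\nu$ to its equilibrium. The result $\zeta$ is a response of $\theta$ with the same output. Let $\zeta'$ be its preimage under (14). Then $\|\zeta'\|\lesssim s^{1/2-k}$ and $\|\zeta'-\zeta\|\lesssim s$. Therefore
$$\|y'-y_*\|^2\le s+O(s^{3/2}),\qquad\lambda^\top\Delta\bar\zeta'=-s+O(s^{3/2}).$$
By Lemma 4, the risk of $\zeta'$ is at most $\rho_*-s+O(s^{3/2})<\rho_*$. By Lemma 2, $\theta'$ has margin greater than $\delta$ and optimal cost $O(s^{1-2k})$.

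Suppose that a $\gamma$-solution of $\theta'$ is feasible for $\theta$. Since $\gamma<\infty$, (8) and (7) give
$$\|T_K'(z_\delta)\|\lesssim s^{1/2-k}\delta^{-1/2}=b^{1/2-k}\delta^{-k}.$$
By (15), $T_K=T'_K(I-\Delta T_K)$. Moreover, $\|T'_K(z_\delta)\|\,\|\Delta\|\lesssim b\sqrt\delta$, which tends to zero for fixed $b$. For small $\delta$ we conclude that
$$\|T_K(z_\delta)\|\le2\|T'_K(z_\delta)\|\lesssim b^{1/2-k}\delta^{-k}.$$
For a large enough constant $b$, this contradicts Lemma 1. With $b$ so fixed, $\|\Delta\|\lesssim\delta^{k+1/2}$. ∎

### C.3 Proof of Part (b)

Let $\|\Delta\|\le a\delta^{\alpha/2}$, and let $X$ be optimal for $\theta$ at margin $(1-\eta)\delta$. The small constants $a$ and $\eta\le1/2$ are chosen at the end, and the implied constants do not depend on them.

**Feasibility of $X$.** By Theorem 1, (8) and Lemma 5,
$$\|\zeta\|\lesssim\delta^{1/2-k},\qquad\|T_K\|_\infty\lesssim\delta^{-k},\qquad\|ET_K\|_\infty\lesssim1,\qquad\|\bar\zeta\|\lesssim1.$$
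Thus $\|\Delta\|\,\|T_K\|_\infty\lesssim a$. For small $a$, (15) and the maximum principle show that $K$ stabilizes $\theta'$.

The response of $X$ on $\theta'$ satisfies $\zeta'=\zeta+T_K\Delta\zeta'$. Hence
$$\|\zeta'-\zeta\|\lesssim a\delta^{1/2-k},\qquad\|\bar\zeta'\|\lesssim1,\qquad\|y'-y\|\le\|ET_K\|_\infty\|\Delta\|\,\|\zeta'\|\lesssim a\sqrt\delta.$$
Since $\|\Delta\|\le a\delta$, Lemma 4 and (13) give
$$J_c'(X)\le\rho_*+(1-\eta+O(a))\delta,\qquad J'(X)\le(1+O(\eta+a))\,p(\delta). \tag{16}$$
If $a$ is small relative to $\eta$, then $X$ is feasible for $\theta'$. This settles $\gamma=\infty$.

**The optimal cost of $\theta'$.** Let $\gamma<\infty$. Let $\zeta'$ now be the response of any policy that is feasible for $\theta'$ and has cost at most $p(\delta)$. Then $\|y'\|\le\|y_*\|+1$, and $\|\zeta'\|\lesssim\delta^{1/2-k}$ by (8). We claim that $|\lambda^\top\Delta\bar\zeta'|\lesssim a\delta$. There are three cases.

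- If the problem is unbiased, then $\lambda=0$.
- If $1$ is not a zero, then $\Pi(1)\bar\zeta'=(\bar w+\Delta\bar\zeta',\ \bar y'-h)$ gives $\|\bar\zeta'\|\lesssim1$.
- Otherwise $\alpha=2k+1$, and $\|\Delta\|\,\|\zeta'\|\lesssim a\delta$.

Feasibility and Lemma 4 now give $\|y'-y_*\|^2\le(1+O(a))\delta$. The map (14) moves $\zeta'$ by $O(a\sqrt\delta)$. By (10), its image is a response of $\theta$ with risk at most $\rho_*+(1+O(a))\delta$. By Lemma 2 and (13), the cost of the image is at least $(1-O(a))p(\delta)$. The same bound follows for $\zeta'$.

Hence the optimal cost of $\theta'$ is at least $(1-O(a))p(\delta)$. Comparing with (16), we choose first $\eta$ and then $a$ so small that $X$ is a $\gamma$-solution. ∎

### C.4 Proof of Part (c)

We first make two observations that use only Assumption 1.

Sublevel sets of $J$ are compact subsets of $\mathcal S$. Indeed, (8) bounds $K$, $l$ and the stationary covariance $\Sigma$. Any limit satisfies $\Sigma=(A-BK)\Sigma(A-BK)^\top+W$ with $\Sigma\succeq0$, and is therefore stabilizing. On such a set, a small change from $\theta$ to $\theta'$ preserves stability and changes $J$ and $J_c$ by $O(\|\Delta\|)$.

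Conversely, a response of $\theta'$ with bounded cost is bounded, so (14) changes its cost and risk by $O(\|\Delta\|)$. By Lemma 2, the optimal cost of $\theta'$ is at least
$$p(\delta+O(\|\Delta\|))-O(\|\Delta\|).$$
The constants in both observations depend on $\delta$ only through a bound on the cost.

If $k=0$, then $p(\delta)$ has a finite positive limit as $\delta\downarrow0$, so these constants are uniform. For small $a$ and $\|\Delta\|\le a\delta$, the optimal policy of $\theta$ at margin $\delta/2$ is feasible for $\theta'$. Its cost exceeds the optimum of $\theta'$ by a factor of at most
$$\frac{p(\delta/2)+O(\delta)}{p(2\delta)-O(\delta)},$$
which tends to $1$. This proves (c). ∎

**Remark 1.** Fix any plant satisfying Assumption 1 with a positive margin, and take its optimal policy at a slightly smaller margin. The two observations and the continuity of $p$ show that this policy is a $\gamma$-solution throughout a neighborhood of the plant. Assumption 2 is not needed here.

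## Appendix D. Proofs in Section 4

### D.1 Proof of Theorem 3

We use the change-of-measure argument of Kaufmann et al. (2016). Suppose that a learner is correct on $\theta$ and $\theta'=\theta+\Delta$, and that these plants have no common $\gamma$-solution. We may assume that its effort on $\theta$ is finite.

Given the past, Assumption 3 bounds the divergence between the two laws of the next observation by $\kappa\|\Delta\|^2(\|x_t\|^2+\|u_t\|^2)$. By the chain rule, the divergence between the laws of the transcript up to time $\min(N,j)$ is at most $\kappa\|\Delta\|^2\mathcal E$, for every $j$.

The event that the learner stops and returns a $\gamma$-solution of $\theta$ has probability at least $1-\beta$ under $\theta$, and at most $\beta$ under $\theta'$. Apply data processing to its intersection with $\{N\le j\}$ and let $j\to\infty$. This gives
$$\kappa\|\Delta\|^2\,\mathcal E\ge(1-2\beta)\log\frac{1-\beta}{\beta}\ge\frac13\log\frac1\beta, \tag{17}$$
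where the last step uses $1-2\beta\ge1/2$ and $1-\beta\ge\beta^{1/3}$. Theorem 2(a) supplies a plant with $\|\Delta\|^2\lesssim\delta^\alpha$. ∎

### D.2 Proof of Theorem 4

For every real $c$, we have $\sum_j(1+|j-c|)^{-2}<4$. Hence $\sum_j\beta_j\le\beta$. With probability at least $1-\beta$, every confidence ball contains $\theta$. On this event any returned policy is a $\gamma$-solution, and Remark 1 shows that the algorithm stops. Thus it is $(\gamma,\beta)$-correct.

For the effort, put $\alpha=2$ if $k=0$, so that $\alpha\le2n$ in all cases. By Theorem 2(b) and (c), there is
$$j_0=\tfrac\alpha2\log_2(1/\delta)+O(1)$$
such that the algorithm stops in any phase $j\ge j_0$ whose ball contains $\theta$.

Since $d_j\le|j-j_0|+O(1)$, phase $j$ takes effort
$$O\big(4^j\,[\log(1/\beta)+\log(2+|j-j_0|)]\big).$$
The phases use independent samples and $\beta_j\le1/32$. So phase $j_0+i$ is reached with probability at most $32^{-i}$. Summing over the phases gives $\mathcal E\lesssim4^{j_0}\log(1/\beta)$. ∎

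## Appendix E. Proof of Theorem 5

**The plant.** Let $\Lambda$ be the $k\times k$ lower triangular matrix of ones. Then
$$A=\begin{bmatrix}I-s\Lambda&0\\-\sqrt s\,\mathbf 1^\top&0\end{bmatrix},\qquad B=\begin{bmatrix}\sqrt s\,\mathbf 1\\1\end{bmatrix}.$$
Since $\|s\Lambda\|\le1$, the claims on $\|A\|$ and $B$ follow. The eigenvalues of $A$ are $1-s$ and $0$.

Each filter has the transfer function $q(z)=(z-1)/(z-1+s)$. Hence
$$e_n^\top(zI-A)^{-1}B=\frac{q(z)^k}{z},\qquad e_1^\top(zI-A)^{-1}B=\frac{\sqrt s}{z-1+s}.$$
On the unit circle, $|z-1+s|\ge s$ and $|q|^j\le(1-s/2)^{-k}\le2$ for $0\le j\le k$. The nonzero entries of $(zI-A)^{-1}$ have the forms
$$\frac1z,\qquad\frac1{z-1+s},\qquad\frac{-s\,q^j}{(z-1+s)^2},\qquad\frac{-\sqrt s\,q^j}{z(z-1+s)},\qquad 0\le j<k.$$
Each is at most $2k$ in modulus, which gives the resolvent bound.

The square pencil with output row $e_n^\top$ has determinant $(z-1)^k$. Thus $1$ is the only zero, and the transfer function above shows that its order is $k$.

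For $\tau\ge0$, let $A_\tau=A-\tau Be_1^\top$. The pair $(A_\tau,B)$ is stabilizable. An unobservable eigenvalue of $A_\tau$ would be a zero, and so would equal $1$. However,
$$\det(I-A_\tau)=(1+\tau\sqrt k)\det(I-A)\ne0.$$
So every plant $[A_\tau~B]$ satisfies Assumption 1.

In Appendix A.2, take $K_0=0$, $U=e_nz^{-1}$ and $V=2q^k$. Then $\Xi=Cz^{-1}$ and $\bar y_*=0$, so $\rho_*=\|C\|_F^2=4$. State feedback preserves $\rho_*$, so all the plants $[A_\tau~B]$ have the same margin.

**The lower bound.** Let $[K~l]$ be feasible for (6) at $\bar\rho=4+s$. Write $e_n^\top\Phi_K=z^{-1}(e_n^\top+f)$ with $f\in\mathcal H_2$. The risk is at least $4(1+\|f\|_2^2)$, so $\|f\|_2^2\le s/4$. At $z_1=1+s$, (7) gives $|f(z_1)B|\le1/2$. Hence
$$|e_n^\top\Phi_K(z_1)B|\ge\frac1{2z_1}.$$

Let $x^\circ=(z_1I-A)^{-1}B$. Since $q(z_1)=1/2$, we have $e_n^\top x^\circ=2^{-k}/z_1$ and $e_1^\top x^\circ=\sqrt k/2$. As in (12), $x^\circ=\Phi_K(z_1)B\,(1+Kx^\circ)$. Its last coordinate gives
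$$|1+Kx^\circ|\le2^{1-k}.$$

Take $\tau=2^{3-k}$. If the policy were also feasible for $[A_\tau~B]$, the same inequality would hold for $K+\tau e_1^\top$. Subtracting would give $\tau\sqrt k/2\le2^{2-k}$, which is false for $k\ge2$.

The two plants therefore have no common feasible policy. Applying (17) with $\kappa=1/2$ and $\|\Delta\|^2=2\tau^2$ gives
$$\mathcal E\ge\frac{\log(1/\beta)}{3\tau^2}=\tfrac13\,4^{\,n-4}\log(1/\beta).\qquad∎$$
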